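# Exponential Lower Bounds on Formulas for Fréchet Normal Cones to Trajectories of Planar Polyhedral Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the size of exact formulas for the Fréchet normal cone to the set of $N$-step trajectories of a polyhedral difference inclusion. For a fixed inclusion, the stratification formula of Adam, Červinka and Pištěk has size $2^{O(N)}$. We show that, in the worst case, no formula imposing linear or semidefinite constraints on auxiliary multipliers improves this order. Size $2^{\Omega(N)}$ is necessary at the zero trajectory of one explicit planar inclusion, which is time invariant and Lipschitz and has integer coefficients. It is also necessary for almost every member of a family of planar inclusions with two convex pieces, started on a ray, although this family admits size $O(N)$ whenever its expansion factor is a Pisot number. Finally, we give a formula of size $O(N)$ for any fixed inclusion whose time steps are coupled through one scalar, so dimension two is the smallest possible.

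**Keywords** Union of polyhedral sets · Fréchet normal cone · Time dependent problems · Extension complexity · Bernoulli convolution

**Mathematics Subject Classifications (2020)** 49J53 · 90C33 · 90C22 · 52B12 · 28A80

## 1 Introduction

Optimality conditions for dynamic problems are usually stated through an adjoint system, whose size is proportional to the number of time steps. For nonconvex dynamics such a system generally gives only an estimate of the Fréchet normal cone to the feasible set. On a finite union of polyhedra it is the exact cone that decides optimality: a point is a local minimizer of a linear cost if and only if the negative cost vector is a Fréchet normal. It is therefore natural to ask how large an exact multiplier rule must be.

We consider the set of trajectories

$$\Gamma=\{x\in\mathbb R^{KN}\mid x_n\in\Lambda^n(x_{n-1}),\ n=1,\dots,N\},\tag{1}$$

where $x_0$ is given and the graph of each $\Lambda^n:\mathbb R^K\rightrightarrows\mathbb R^K$ is a finite union of convex polyhedra, called its pieces. If every graph is convex, then the Fréchet normal cone $\hat{\mathrm N}_\Gamma(\bar x)$ consists of those $v$ for which the adjoint system

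$$(p_{n-1},\,v_n-p_n)\in\hat{\mathrm N}_{\operatorname{gph}\Lambda^n}(\bar x_{n-1},\bar x_n),\quad n=1,\dots,N,\qquad p_N=0\tag{2}$$

has a solution. Here $\bar x_0=x_0$.

The nonconvex case was treated by Adam, Červinka and Pištěk [1] using normally admissible stratifications. Their exact formula intersects the solution sets of adjoint systems indexed by strata, and the number of these may be exponential in $N$. In [1, Remark 3] they show that (2) fails for an example with $K=N=2$, and they express the belief that no similar formula exists. That example excludes one candidate. It leaves open whether additional multipliers, other stagewise cones, or constraints linking distant time steps could give a short formula.

Questions of this kind belong to the theory of extended formulations [10, 20]. The known lower bounds for knapsack polytopes [3, 9, 14, 16] apply to (1) if the dynamics may change at every step and may contain very long coefficients, chosen anew for each $N$. The difficulty then lies in the growing data. In applications, including the one in [1], a single law is repeated and only $N$ grows.

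In this paper we prove that the exponential order is optimal for a fixed law in the plane. We allow any number of multipliers, subject to arbitrary linear or semidefinite constraints. Theorem 1 concerns the system

$$t_n=\beta t_{n-1}\pm(\beta-1)s_{n-1},\qquad s_n=s_{n-1},\qquad |t_n|\le s_n,$$

started on the ray through $(\tau,1)$. For almost every $\beta\in(1,2)$ and almost every $\tau\in[-1,1]$, every such formula for $\hat{\mathrm N}_\Gamma(0)$ has size $2^{\Omega(N)}$. If $\beta$ is the golden ratio, or any other Pisot number, size $O(N)$ suffices. Theorem 2 gives the exponential bound for an explicit Lipschitz inclusion with three pieces and no state constraint. Neither result uses a complexity hypothesis.

Both lower bounds rely on a recent rank inequality of Pelleriti and Pokutta [14], which requires sets of strings that look uniformly random on every small set of coordinates. In [14] these sets come from sparse matrices and codes. Our main task is to show that a fixed planar system generates such sets within a number of steps proportional to the length of the strings.

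Section 2 defines the size of a formula and proves the two theorems. Section 3 compares them with earlier work. Section 4 derives a formula of linear size for scalar coupling and applies it to the delamination model of [1]. Two elementary lemmas are deferred to Appendix A.

We write $A^*$ for the negative polar cone of a set $A$, and $\operatorname{conv}A$ and $\operatorname{con}A$ for its convex and convex conic hulls. The tangent cone is $\mathrm T_A(x)$, and $\hat{\mathrm N}_A(x)=\mathrm T_A(x)^*$. A finite union of polyhedra $A$ coincides with $x+\mathrm T_A(x)$ near $x\in A$. For a sign vector $z$ and a finite index set $I$, put $z^I=\prod_{l\in I}z_l$. A random sign vector is *$k$-wise uniform* if $\mathbb E z^I=0$ whenever $1\le|I|\le k$. We often use the following standard estimate: for every $\gamma>0$ there is $\delta>0$ such that, for all $m$, an $m$-element set has at most $2^{\gamma m}$ subsets of size at most $\delta m$.

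## 2 Main result

We first specify which formulas are admitted and give a criterion for them to be large. We then verify this criterion for two systems.

**Definition 1** A *multiplier formula of size $r$* for a convex set $Q$ is a representation

$$Q=\{v\mid \exists\lambda:\ A(v,\lambda)\succeq0,\ B(v,\lambda)=0\},$$

where $A$ and $B$ are affine and $A$ takes values in the symmetric $r\times r$ matrices. The formula is *linear* if $A$ is diagonal. The least size of a formula is denoted by $\operatorname{sxc}Q$, and the least size of a linear one by $\operatorname{xc}Q$.

These are the semidefinite and linear extension complexities of $Q$. The number of multipliers, the number of equations and the real coefficients are unrestricted.

Suppose that each $\operatorname{gph}\Lambda^n$ has at most $M$ pieces, each given by at most $L$ inequalities. Then $\Gamma$ is a union of at most $M^N$ polyhedra with at most $LN$ inequalities each. Intersecting the normal cones to those that contain $\bar x$ gives

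$$\operatorname{sxc}\hat{\mathrm N}_\Gamma(\bar x)\le\operatorname{xc}\hat{\mathrm N}_\Gamma(\bar x)\le LNM^N.\tag{3}$$

Lower bounds are obtained from slack matrices. A *slack matrix* of a nonempty polyhedron $P$ is any finite matrix $(\ell_i(v_j))$, where $v_j\in P$ and the $\ell_i$ are affine functions that are nonnegative on $P$. Its *psd rank* is the least $r$ for which its entries can be written as $\operatorname{tr}(U_iV_j)$ with positive semidefinite $r\times r$ matrices $U_i,V_j$. Let $\operatorname{rk}P$ be the largest psd rank of a slack matrix of $P$. The factorization theorem, see [10] and [14, Theorem 2.4], gives

$$\operatorname{rk}P\le\operatorname{sxc}P+1.\tag{4}$$

**Lemma 1** *The number $\operatorname{rk}P$ does not increase under affine images or nonempty intersections with affine subspaces. If $\Gamma$ is a finite union of polyhedral cones, then*

$$\operatorname{sxc}\hat{\mathrm N}_\Gamma(0)\ge\operatorname{rk}(\operatorname{con}\Gamma)-2.$$

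*Proof* A slack matrix of an affine image of $P$ is a slack matrix of $P$. The same holds for a section: by Farkas' lemma, an affine function that is nonnegative on the section agrees there with one that is nonnegative on $P$.

For the second claim, note that $\hat{\mathrm N}_\Gamma(0)=(\operatorname{con}\Gamma)^*$. An affine function that is nonnegative on $\operatorname{con}\Gamma$ has the form $\alpha-\langle v,\cdot\rangle$ with $\alpha\ge0$ and $v\in\hat{\mathrm N}_\Gamma(0)$. Hence a slack matrix of $\operatorname{con}\Gamma$ is the sum of a nonnegative matrix of rank at most one and a transposed slack matrix of $\hat{\mathrm N}_\Gamma(0)$. The psd rank is subadditive, so (4) completes the proof. □

We use the following special case of the theorem of Pelleriti and Pokutta. It corresponds to polynomials of degree one and to $\rho^2=3/4$, $\delta=1/32$ in their notation.

**Proposition 1** ([14, Main Theorem 1]) *There are absolute constants $c_1,c_2>0$ with the following property. Let $X,Y$ be finite sets with the uniform distribution, and let $\phi:X\to\{\pm1\}^m$ and $\psi:Y\to\{\pm1\}^m$ be $2d$-wise uniform, where $d\ge1$. Let $F_y$, $y\in Y$, be affine functions on $\mathbb R^m$ such that $F_y(\phi(x))\in[0,1]$ for all $x,y$ and*

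$$\mathbb E_y\,F_y\big(\tfrac34\psi(y)\big)\le-\tfrac1{32}.$$

*Then the matrix $(F_y(\phi(x)))$ has psd rank at least $c_2e^{c_1d}$.*

The next lemma puts this in a form suited to trajectories.

**Lemma 2** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $m$. Let $\mu$ be a probability measure on a finite set $\Omega$, and let $v_\omega\in[-1,1]^m$ and $z_\omega\in\{\pm1\}^m$ for $\omega\in\Omega$. Assume that*

(a) $|\Omega|\le2^{m/200}$,

(b) $\langle v_\omega,z_\omega\rangle\ge m/4$ *for all $\omega$,*

(c) $|\mathbb E_\mu z_\omega^I|\le2^{-\varepsilon m}$ *whenever $1\le|I|\le\varepsilon m$.*

*Then $\operatorname{rk}\operatorname{conv}\{v_\omega\mid\omega\in\Omega\}\ge2^{cm}$.*

*Proof* Put $d=\lfloor\delta m\rfloor$, where $0<\delta\le\varepsilon/4$ is so small that at most $2^{\varepsilon m/2}$ index sets have size at most $2d$. By (c) and Lemma A1, there is a finite list $Y$ of elements of $\Omega$, possibly with repetitions, on which $\psi(y):=z_y$ is $2d$-wise uniform.

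Let $\odot$ denote the coordinatewise product. For a uniformly random $u\in\{\pm1\}^m$, Hoeffding's inequality gives $\langle u\odot z_\omega,v_{\omega'}\rangle>m/8$ with probability at most $e^{-m/128}$. Since $2^{m/100}e^{-m/128}<1$, assumption (a) allows us to fix $u$ such that

$$\langle u\odot z_\omega,v_{\omega'}\rangle\le m/8\qquad\text{for all }\omega,\omega'\in\Omega.\tag{5}$$

Take $X=Y$, $\phi(x)=u\odot z_x$ and $F_y(z)=\frac1{16}-\frac1{2m}\langle z,v_y\rangle$. Then $\phi$ is $2d$-wise uniform. By (5), $(F_y(\phi(x)))$ is a slack matrix of $\operatorname{conv}\{v_\omega\}$ with entries in $[0,1]$. By (b), $F_y(\frac34z_y)\le\frac1{16}-\frac3{32}=-\frac1{32}$. Proposition 1 now applies. □

We turn to the first system. For $\beta\in(1,2)$ and $\tau\in[-1,1]$, let

$$\Lambda^1\equiv\mathbb R_+(\tau,1),\qquad\Lambda^n(t,s)=\{(t',s)\mid t'=\beta t\pm(\beta-1)s,\ |t'|\le s\}\quad(n\ge2).\tag{6}$$

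The first graph is convex, and the remaining ones are equal and have two pieces. Call $\sigma\in\{\pm1\}^N$ *feasible* if the sequence

$$\tau_0=\tau,\qquad\tau_n=\beta\tau_{n-1}-(\beta-1)\sigma_n\tag{7}$$

stays in $[-1,1]$, and let $P_N(\tau)$ be the convex hull of the feasible strings. The set $\Gamma$ is the union of the rays through $((\tau_0,1),\dots,(\tau_{N-1},1))$ over all feasible strings of length $N-1$. Thus the section $s_1=1$ of $\operatorname{con}\Gamma$ is affinely isomorphic to $P_{N-1}(\tau)$, and Lemma 1 yields

$$\operatorname{sxc}\hat{\mathrm N}_\Gamma(0)\ge\operatorname{rk}P_{N-1}(\tau)-2.\tag{8}$$

There may be too many feasible strings for condition (a). We therefore freeze some signs, leaving just enough free signs to obtain (c). Let $\theta\in(2^{0.999},2)$ be the constant of Lemma A2. Fix $a\in(0,1]$ and a compact interval $J\subset(\theta^a,2^a)$, and define the set of free positions

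$$D=\{\lfloor j/a\rfloor\mid j=1,2,\dots\}.\tag{9}$$

For $0\le p\le q$, the cardinality of $D\cap(p,q]$ differs from $a(q-p)$ by at most two.

Let $\sigma_l$, $l\in D$, be independent uniform signs, and put $\pi_\beta=\sum_{l\in D}\sigma_l\beta^{-l}$. For a finite set $I\subset D$, consider the signed measure $\nu_I(B)=\mathbb E[\sigma^I\mathbf 1_B(\pi_\beta)]$ on $\mathbb R$. Its Fourier transform satisfies

$$|\hat\nu_I(\xi)|^2=\prod_{l\in I}\sin^2(\xi\beta^{-l})\prod_{l\in D\setminus I}\cos^2(\xi\beta^{-l}).\tag{10}$$

The next estimate follows the transversality method for Bernoulli convolutions of Solomyak [18] and Peres and Schlag [15], from which the idea of omitting digits is also taken. What matters here is that the estimate is uniform in $I$.

**Lemma 3** *There are $C,\gamma>0$, depending only on $a$ and $J$, such that $\int_J\|\hat\nu_I\|_2^2\,d\beta\le C$ for every finite $I\subset D$, and*

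$$\int_J\|\hat\nu_I\|_2^2\,d\beta\le C\,2^{-5\gamma N}\tag{11}$$

*whenever $I$ has an element larger than $N/2$.*

*Proof* All constants below depend only on $a$ and $J$. Write $J=[\beta_0,\beta_1]$ and $D_n=D\cap[1,n]$. Choose a smooth function $\chi\ge0$ with compact support in $(\frac12,3)\times(\theta^a,2^a)$ that equals one on $[1,2]\times J$. Discard the factors with $l>n$ in (10) and substitute $\xi=u\beta^n$. This gives

$$\int_J\int_{\beta^n}^{\beta^{n+1}}|\hat\nu_I|^2\,d\xi\,d\beta\le\beta_1^n\,2^{-|D_n|}\iint\chi(u,\beta)\prod_{l\in D_n}\big(1\pm\cos(2u\beta^{n-l})\big)\,du\,d\beta,\tag{12}$$

with a minus sign exactly for $l\in I$. We claim that the last integral is bounded independently of $n$ and $I$.

Expand the product into exponentials $e^{\mathrm i\Phi}$, where

$$\Phi(u,\beta)=2u\sum_{l\in D_n}\epsilon_l\beta^{n-l},\qquad\epsilon\in\{-1,0,1\}^{D_n}.$$

The coefficient of such a term has modulus $2^{-\sum|\epsilon_l|}$. The term $\epsilon=0$ contributes $\iint\chi$. For $\epsilon\ne0$, let $l_0$ be the first index with $\epsilon_{l_0}\ne0$ and put $k=n-l_0$. The moduli of all coefficients with a given $k$ sum to at most $2^{ak+2}$.

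Consider the vector field $\mathcal L=a\beta\,\partial_\beta+(2-ak)u\,\partial_u$. For $j\ge0$ we have

$$\mathcal L^j\Phi=2u\beta^k\sum_{l\in D_n,\ l\ge l_0}\epsilon_l\,\big(2-a(l-l_0)\big)^j\,\beta^{-(l-l_0)}.$$

On the support of $\chi$, Lemma A2 therefore gives $|\mathcal L\Phi|\ge\eta\beta^k$ with a constant $\eta>0$, while $|\mathcal L^2\Phi|+|\mathcal L^3\Phi|\le C\beta^k$. The divergence of $\mathcal L$ is the constant $a+2-ak$. Integration by parts yields

$$\iint\chi e^{\mathrm i\Phi}=\mathrm i\iint(\mathcal T\chi)e^{\mathrm i\Phi},\qquad\mathcal Tg:=(\mathcal L+a+2-ak)\Big(\frac{g}{\mathcal L\Phi}\Big).$$

Apply this twice and use $|\mathcal L^j\chi|\le C(k+1)^j$ for $j\le2$. We obtain $|\iint\chi e^{\mathrm i\Phi}|\le C(k+1)^2\theta^{-2ak}$. Since $\theta^2>2$, the series $\sum_k2^{ak}(k+1)^2\theta^{-2ak}$ converges, which proves the claim.

Put $\kappa=\beta_12^{-a}<1$. Summing (12) and using the symmetry in $\xi$, we find

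$$\int_J\int_{|\xi|\ge\beta^n}|\hat\nu_I|^2\,d\xi\,d\beta\le C\kappa^n\qquad(n\ge0).\tag{13}$$

Since $|\hat\nu_I|\le1$, the case $n=0$ proves the first assertion. If $I$ has an element larger than $N/2$, then (10) gives $|\hat\nu_I(\xi)|^2\le\xi^2\beta^{-N}$. For $n=\lfloor N/4\rfloor$, the integral of this bound over $|\xi|\le\beta^n$ is at most $\beta_0^{-N/4}$. Together with (13), this proves (11). □

We can now prove the first theorem. Recall that a *Pisot number* is a real algebraic integer greater than one whose other conjugates lie in the open unit disc.

**Theorem 1** *Let $\Gamma$ be given by (1) and (6).*

(i) *For almost every $\beta\in(1,2)$ there is $c>0$ such that, for almost every $\tau\in[-1,1]$,*
$$\operatorname{sxc}\hat{\mathrm N}_\Gamma(0)\ge2^{cN}\qquad\text{for all }N\ge N_0(\beta,\tau).$$

(ii) *If $\beta\in(1,2)$ is a Pisot number, then $\operatorname{xc}\hat{\mathrm N}_\Gamma(0)\le C_\beta N$ for all $\tau\in[-1,1]$ and all $N$.*

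*Proof* (i) Countably many intervals $J$ of the above kind cover $(1,2)$, so we may fix $a$ and $J$. Put $W_N=D\cap(N/2,N]$. Let $\mathcal I_N$ be the family of nonempty subsets of $W_N$ of size at most $\delta N$, where $\delta>0$ is so small that $|\mathcal I_N|\le2^{\gamma N}$.

By Lemma 3 and the theorems of Tonelli and Plancherel, for almost every $\beta\in J$ all measures $\nu_I$ have densities $\varrho_I\in L^2$, and

$$\sum_N2^{3\gamma N}\sum_{I\in\mathcal I_N}\|\varrho_I\|_2^2<\infty.\tag{14}$$

Fix such a $\beta$. The set $S=\{y\mid\varrho_\emptyset(y)>0\}$ has positive Lebesgue measure. For almost every $y\in S$, the conditional law $\mu_y$ of $(\sigma_l)_{l\in D}$ given $\pi_\beta=y$ is concentrated on $\{\pi_\beta=y\}$ and satisfies $\mathbb E_{\mu_y}\sigma^I=\varrho_I(y)/\varrho_\emptyset(y)$ for all finite $I$. By (14), the series $\sum_N2^{3\gamma N}\sum_{I\in\mathcal I_N}\varrho_I(y)^2$ converges almost everywhere. Hence, for almost every $y\in S$ and all large $N$,

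$$|\mathbb E_{\mu_y}\sigma^I|\le2^{-\gamma N}\qquad\text{for all }I\in\mathcal I_N.\tag{15}$$

Set $\sigma_l=1$ for all positive integers $l\notin D$, and put $\tau(y)=(\beta-1)(y+\sum_{l\notin D}\beta^{-l})$. If $\pi_\beta=y$, then (7) started at $\tau(y)$ gives

$$\tau_n=(\beta-1)\sum_{l>n}\sigma_l\beta^{n-l}\in[-1,1].$$

Thus $\mu_y$ induces a probability measure on $\Omega_N(\tau(y))$, where $\Omega_N(\tau)$ denotes the set of feasible strings of length $N$ that equal one outside $D$. The convex hull of $\Omega_N(\tau)$ is a face of $P_N(\tau)$.

A given string is feasible only for $\tau$ in an interval of length at most $2\beta^{-N}$. Since $\beta>2^{0.999a}$,

$$\int_{-1}^1|\Omega_N(\tau)|\,d\tau\le2^{aN+3}\beta^{-N}\le8\cdot2^{aN/1000}.$$

By Markov's inequality and the Borel–Cantelli lemma, $|\Omega_N(\tau)|\le2^{aN/500}$ for almost every $\tau$ and all large $N$.

We apply Lemma 2 to $\Omega=\Omega_N(\tau(y))$ with $m=|W_N|\ge aN/2-2$, taking both $v_\sigma$ and $z_\sigma$ to be the restriction of $\sigma$ to $W_N$. Condition (a) follows from the last estimate, (b) is immediate, and (15) gives (c) with $\varepsilon=\min\{\gamma,\delta\}$. By Lemmas 1 and 2, there is $c'>0$ for which the set

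$$\mathcal G=\Big\{\tau\in[-1,1]\ \Big|\ \liminf_{N\to\infty}\tfrac1N\log_2\operatorname{rk}P_N(\tau)\ge c'\Big\}$$

has positive measure. This set is Borel because each $P_N(\cdot)$ is piecewise constant.

To show that $\mathcal G$ has full measure, we use a density argument like that of Mauldin and Simon [13]. Put $h_\pm(\tau)=(\tau\pm(\beta-1))/\beta$. The face $\sigma_1=\pm1$ of $P_N(h_\pm(\tau))$ is a copy of $P_{N-1}(\tau)$, so $h_\pm(\mathcal G)\subset\mathcal G$. The two intervals $h_\pm([-1,1])$ cover $[-1,1]$. By iteration, every point of $[-1,1]$ lies in arbitrarily short intervals in which $\mathcal G$ has at least the same relative measure as in $[-1,1]$. The complement of $\mathcal G$ in $[-1,1]$ therefore has no Lebesgue density point and is a null set. Now (8) proves (i) for any $c\in(0,c')$.

(ii) We use Garsia's separation argument [8]. Two different values of $\tau_n$ differ by $2(\beta-1)q(\beta)$, where $q$ is a polynomial with coefficients in $\{-1,0,1\}$ and $q(\beta)\ne0$. The algebraic norm of $q(\beta)$ is a nonzero integer, and $|q(\beta')|\le(1-|\beta'|)^{-1}$ for every other conjugate $\beta'$. Hence $|q(\beta)|\ge\prod_{\beta'}(1-|\beta'|)$. The number of values of $\tau_n$ in $[-1,1]$ is thus bounded in terms of $\beta$ alone.

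The feasible strings are consequently the paths in a layered graph with $O(N)$ arcs, whose nodes $(n,t)$ record the values $t$ of $\tau_{n-1}$. Give such a node the weight $\langle v_n,(t,1)\rangle$. Then $v\in\hat{\mathrm N}_\Gamma(0)$ if and only if every path from layer $1$ to layer $N$ has nonpositive weight. This holds if and only if there are numbers $\lambda_{n,t}$ with

$$\lambda_{1,\tau}\le0,\qquad\lambda_{n,t}\ge\langle v_n,(t,1)\rangle+\lambda_{n+1,t'},\qquad\lambda_{N,t}\ge\langle v_N,(t,1)\rangle,$$

where the middle inequality is imposed for every arc from $(n,t)$ to $(n+1,t')$. This is a linear formula of size $O(N)$. □

Theorem 1 does not identify a particular difficult $\beta$, and its system has a state constraint and a special first step. The second system has none of these features. Define

$$f_0(t,s)=(t,\min\{2s,\,2t-2s\}),\qquad f_1(t,s)=(t+s,\,s),$$

$$\Lambda(x)=\{f_0(x),f_1(x)\}+\mathbb R_+(2,1).\tag{16}$$

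This is a control system with one binary switch and one nonnegative input. The graph of $\Lambda$ is a union of three polyhedral cones, and $\Lambda$ is Lipschitz on $\mathbb R^2$ in the Hausdorff distance.

**Theorem 2** *Let $\Gamma$ be given by (1) with $x_0=0$ and $\Lambda^n=\Lambda$ from (16) for all $n$. There is an absolute constant $c>0$ such that $\operatorname{sxc}\hat{\mathrm N}_\Gamma(0)\ge2^{cN}$ for all large $N$.*

*Proof* We select a face on which the system performs long division by $2^k$ nearby numbers, and apply Lemma 2 to the resulting digits. Put $k=\lfloor N/4400\rfloor$, $m=200k$ and $j=4m$. All implied constants are absolute.

*Step 1: faces given by programs.* A *program* assigns one of the symbols $0,1,*$ to each step $n=2,\dots,N$. A *run* starts at $x_1=(2,1)$ and applies $f_0$ at the symbol $0$, $f_1$ at the symbol $1$, and either map at $*$. We use only programs in which every run satisfies $t\ge2s$ before each symbol $1$ or $*$.

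All trajectories in $\Gamma$ stay in the cone $0\le s\le t$. According to whether the symbol at step $n$ is $0$, $1$ or $*$, let $\ell_n(x)$ be

$$t_n-t_{n-1},\qquad s_n-s_{n-1},\qquad\text{or}\qquad t_n+s_n-t_{n-1}-2s_{n-1}.$$

Suppose that $x\in\Gamma$ agrees up to time $n-1$ with a nonnegative multiple of a run. By (16), $\ell_n(x)\ge0$, with equality exactly when $x_n$ is obtained from $x_{n-1}$ as the symbol prescribes. Here we use that $f_0=f_1$ when $s=0\le t$. By induction on $n$, the section of $\operatorname{con}\Gamma$ by $\ell_2=\dots=\ell_N=0$ is the cone generated by the runs. Its further section by $t_N=1$ is the convex hull of the runs rescaled to have $t_N=1$.

*Step 2: the program.* While $r=t/s\ge2$, the maps $f_0$ and $f_1$ act on $r$ as $r/2$ and $r+1$. The block $11{*}110$ therefore sends $r\in[2,6]$ to

$$(r+5)/2\in[\tfrac72,\tfrac{11}2]\qquad\text{or}\qquad(r+6)/4\in[2,3].$$

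We begin with $k$ such blocks. The two maps are injective and have disjoint ranges, so we obtain $2^k$ distinct ratios $r_\omega\in[2,6]\cap4^{-k}\mathbb Z$, indexed by $\omega\in\Omega=\{0,1\}^k$.

Next come $j$ blocks, each equal to $110$ or $1110$. These send $r$ to $(r+2)/2$ and $(r+3)/2$, respectively. By choosing them we can realize $r\mapsto(r+q)/2^j$ for any integer $q$ with

$$2(2^j-1)\le q\le3(2^j-1).\tag{17}$$

Up to this point $r\ge2$ at every step.

All remaining symbols are $0$. From now on $t$ is constant, and $s/t$ follows the tent map $\xi\mapsto\min\{2\xi,2-2\xi\}$, whose $l$-th iterate on $[0,1]$ is $\operatorname{dist}(2^l\xi,2\mathbb Z)$. Put

$$w(y)=2\operatorname{dist}(y,2\mathbb Z)-1,\qquad V(y)=\big(w(y),w(2y),\dots,w(2^{m-1}y)\big).$$

For any integer $p$ with $j\le p\le2j+2k+6$, the values of $2s_n-1$ on the rescaled runs at $m$ suitable consecutive times form the vectors

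$$v_\omega=V\Big(\frac{2^p}{q+r_\omega}\Big).$$

This requires a horizon of at most $6k+4j+(p-j)+m\le22m\le N$. By Step 1, $\operatorname{conv}\{v_\omega\}$ is an affine image of a section of $\operatorname{con}\Gamma$. It remains to choose $p$ and $q$.

*Step 3: nearly uniform signs.* Let $Z(y)$ be the sign vector of $V(y)$, with $\operatorname{sgn}0=1$. The tent map sends each half of $[0,1]$ affinely onto $[0,1]$. Hence $Z(y)$ is uniform on $\{\pm1\}^m$ when $y$ is uniform modulo $2$.

Choose $\alpha\in[2\cdot4^k,4^{k+1}]$ and $b\in[0,2]$ independently and uniformly, and put $y_\omega=b-\alpha r_\omega$ and $z_\omega=Z(y_\omega)$. For $\omega\ne\omega'$, the difference $r_\omega-r_{\omega'}$ is a nonzero multiple of $4^{-k}$, so $\alpha(r_\omega-r_{\omega'})$ is uniform modulo $2$. As in linear hashing [6], the $y_\omega$ are thus uniform and pairwise independent modulo $2$. For each $I\ne\emptyset$,

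$$\mathbb E_{\alpha,b}\Big(2^{-k}\sum_\omega z_\omega^I\Big)^2=2^{-k}.$$

Fix an absolute $\varepsilon\in(0,1/800]$ such that at most $2^{k/2}$ sets $I$ have size at most $\varepsilon m$. Summing over these sets, we can fix $\alpha$ and $b$ for which

$$\Big|2^{-k}\sum_\omega z_\omega^I\Big|\le2^{-k/4}\le2^{-\varepsilon m}\qquad\text{whenever }1\le|I|\le\varepsilon m.\tag{18}$$

*Step 4: the choice of $p$ and $q$.* Let $\alpha'$ be an odd multiple of $2^{-m}$ with $|\alpha'-\alpha|\le2^{-m}$. Choose the integer $h$ with $4.2\le2^h/\alpha'<8.4$, so that $0\le h\le2k+6$. Put $p=2j+h$ and $q_0=\lfloor(2^p/\alpha')^{1/2}\rfloor$. For large $m$ we have $2.04\le q_0/2^j\le2.9$ and $\alpha'\le2^m$. For $0\le\zeta\le2^{m+2}$,

$$\frac{2^p}{q_0+\zeta}=\frac{2^p}{q_0}-\frac{2^p\zeta}{q_0(q_0+\zeta)}=\frac{2^p}{q_0}-\alpha'\zeta\big(1+O(2^{m-j})\big)=\frac{2^p}{q_0}-\alpha'\zeta+O(2^{-m}).$$

As the integer $q_1$ ranges over $[0,2^{m+1})$, the number $\alpha'q_1$ runs through all multiples of $2^{-m}$ modulo $2$. Choose $q_1$ such that $2^p/q_0-\alpha'q_1$ is within $2^{-m}$ of $b$ modulo $2$. Then $q=q_0+q_1$ satisfies (17) for large $m$. Taking $\zeta=q_1+r_\omega$ gives

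$$\frac{2^p}{q+r_\omega}\equiv y_\omega+O(2^{-m})\pmod 2.$$

Since $w$ is Lipschitz and has period $2$, it follows that $\|v_\omega-V(y_\omega)\|_1=O(1)$.

Finally, $w(2y)=1-2|w(y)|$ implies $2|w(y)|+|w(2y)|\ge1$, and hence $\|V(y)\|_1\ge(m-1)/3$. Therefore

$$\langle v_\omega,z_\omega\rangle\ge\|V(y_\omega)\|_1-O(1)\ge m/4$$

for large $m$. Together with $|\Omega|=2^{m/200}$ and (18), this verifies the assumptions of Lemma 2 for the uniform measure. Lemma 1 completes the proof. □

*Remark 1* By (3), the least size of a linear or semidefinite formula in Theorem 1(i) and Theorem 2 is $2^{\Theta(N)}$. The same holds in every dimension $K\ge2$, by adding coordinates equal to zero. Theorem 1 uses the least possible number of pieces, since (2) is exact for convex graphs. Section 4 shows that the dimension cannot be lowered either.

## 3 Relation to known results

We first explain what the theorems imply for the formulas of [1]. We then compare them with the lower bounds available for extended formulations.

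### 3.1 The stratification formula

Theorems 2 and 3 of [1] describe $\hat{\mathrm N}_\Gamma(\bar x)$ by one adjoint system for each maximal stratum whose closure contains $\bar x$. For a fixed inclusion, this is a linear multiplier formula of size $2^{O(N)}$. Counting strata does not show that this size is needed. There may be exponentially many maximal strata even when a formula of size $O(N)$ exists, as Example 2 below illustrates.

Any variant of (2) with a bounded number of linear inequalities, or a matrix inequality of bounded order, at each step has size $O(N)$. Theorems 1 and 2 exclude all such variants, and in this sense confirm the belief stated in [1, Remark 3]. They also exclude every other multiplier formula of subexponential size. In particular, a better choice of stratification cannot remove the exponential growth. Nor can estimates built from convex subcones of the tangent cone, in the spirit of [4], be exact in these examples if their total size is subexponential.

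In [1], the failure of (2) is linked to the intersection property of [7]. The obstruction in Theorem 2 is not a failure of the usual constraint qualification. Since $\Lambda$ is Lipschitz, a limiting normal $(p,0)$ to its graph has $p=0$ by [17, Theorem 9.40]. Backward induction then verifies the qualification condition of [17, Theorem 6.14] for (1).

### 3.2 Lower bounds for extended formulations

The closest earlier bounds concern knapsack polytopes. Given positive weights $w_n$ and a capacity $B$, start on the ray $\mathbb R_+(0,1)$, use the steps $(t,s)\mapsto\{(t,s),(t+w_ns,s)\}$, and impose $t\le Bs$ at the end. A section of $\operatorname{con}\Gamma$ is then affinely isomorphic to the knapsack polytope. Superpolynomial bounds for its linear formulations were proved in [3, 16] and improved to $2^{\Omega(N/\log N)}$ in [9]. Pelleriti and Pokutta [14], building on Kothari and Lin [11], obtained $2^{\Omega(N)}$ for linear and semidefinite formulations. We therefore regard the exponential bound for time-varying data as known.

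That construction uses on the order of $N$ weights, each with up to order $N$ digits. Producing these digits one at a time with a fixed inclusion would turn the exponent $N$ into $\sqrt N$. Theorems 1 and 2 retain the linear exponent with data that depend on neither $n$ nor $N$. Theorem 1 shows in addition that exponential size is typical within the family (6).

Tian and So [19] prove coNP-hardness of testing Fréchet stationarity for piecewise linear functions. Buchheim [5] excludes, unless $\mathrm P=\mathrm{NP}$, small formulations compatible with discretization for binary controls with general switching point constraints. These results concern classes of instances with growing data, whereas ours are unconditional and concern individual systems.

## 4 Application to problems with scalar coupling

In the delamination model of [1] the state is planar, but only one coordinate influences the next step. We show that under this condition a modification of (2) is exact.

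### 4.1 Theoretical background

Write $x_n=(y_n,z_n)\in\mathbb R\times\mathbb R^{K-1}$ and assume that

$$\Gamma=\{x\mid(y_{n-1},y_n,z_n)\in G_n,\ n=1,\dots,N\},\tag{19}$$

where each $G_n$ is a union of at most $M$ polyhedra given by at most $L$ inequalities each. This form includes every set (1) with $K=1$.

Fix $\bar x\in\Gamma$ and put $T_n=\mathrm T_{G_n}(\bar y_{n-1},\bar y_n,\bar z_n)$. By polyhedrality, $\mathrm T_\Gamma(\bar x)$ consists of the sequences $(\eta_n,\zeta_n)$ with $(\eta_{n-1},\eta_n,\zeta_n)\in T_n$ for all $n$, where $\eta_0=0$. Let $C_n$ be the set of values of $\eta_n$ on $\mathrm T_\Gamma(\bar x)$. It is one of $\{0\}$, $\mathbb R_+$, $\mathbb R_-$, $\mathbb R$. All these sets can be found by one forward and one backward pass over the attainable signs.

With $\eta^+=\max\{\eta,0\}$ and $\eta^-=\min\{\eta,0\}$, define

$$\Theta_n=\{(\tilde\eta^+,\tilde\eta^-,\eta^+,\eta^-,\zeta)\mid(\tilde\eta,\eta,\zeta)\in T_n,\ \tilde\eta\in C_{n-1},\ \eta\in C_n\}.$$

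The following formula replaces each adjoint variable by two one-sided ones. Its proof uses the familiar passage from dynamic programming to linear inequalities, see [12].

**Theorem 3** *Let $\Gamma$ be given by (19). A vector $v=(a_n,b_n)_{n=1}^N$ belongs to $\hat{\mathrm N}_\Gamma(\bar x)$ if and only if there are real numbers $p_n^+,p_n^-$, $n=0,\dots,N$, with $p_N^+=p_N^-=0$ and*

$$(p_{n-1}^+,\ p_{n-1}^-,\ a_n-p_n^+,\ a_n-p_n^-,\ b_n)\in\Theta_n^*,\qquad n=1,\dots,N.\tag{20}$$

*In particular, $\operatorname{xc}\hat{\mathrm N}_\Gamma(\bar x)\le4M(L+2)N$.*

*Proof* Put $\varphi_n(\eta)=p_n^+\eta^++p_n^-\eta^-$. Condition (20) says that

$$a_n\eta+\langle b_n,\zeta\rangle\le\varphi_n(\eta)-\varphi_{n-1}(\tilde\eta)\tag{21}$$

for all $(\tilde\eta,\eta,\zeta)\in T_n$ with $\tilde\eta\in C_{n-1}$ and $\eta\in C_n$. Summing (21) along a tangent direction shows that $v\in\mathrm T_\Gamma(\bar x)^*$.

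Conversely, let $v\in\mathrm T_\Gamma(\bar x)^*$. For $\eta\in C_n$ define

$$\varphi_n(\eta)=-\sup\Big\{\sum_{l>n}\big(a_l\eta_l+\langle b_l,\zeta_l\rangle\big)\ \Big|\ \eta_n=\eta,\ (\eta_{l-1},\eta_l,\zeta_l)\in T_l\text{ for }l>n\Big\}.$$

Some tangent direction passes through $\eta$ at time $n$, so the supremum is over a nonempty set. Joining the first $n$ steps of that direction to any admissible continuation gives another tangent direction, so the supremum is finite. The function $\varphi_n$ is positively homogeneous on $C_n$, and therefore has the form $p_n^+\eta^++p_n^-\eta^-$ there. We have $\varphi_N=0$, and (21) follows by placing one step in front of a continuation.

Finally, split the pieces of $T_n$ according to the signs of $\tilde\eta$ and $\eta$. This writes $\Theta_n$ as a union of at most $4M$ linear images of cones, each described by equations and at most $L+2$ inequalities. By Farkas' lemma, $\Theta_n^*$ has a linear formula of size at most $4M(L+2)$. □

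### 4.2 Examples

*Example 1* Two multipliers per step can be needed even for $K=1$. Take $N=3$, $\Lambda^1\equiv\mathbb R$, $\Lambda^2(y)=\{\max\{y,y/2\}\}$ and $\Lambda^3(y)=\{\min\{y,2y\}\}$. Since $y_3=y_1$ on $\Gamma$, the vector $v=(1,0,-1)$ belongs to $\hat{\mathrm N}_\Gamma(0)$. System (2) would require both $p_2\le1$ and $p_2\ge2$. System (20) is solved by $p_0^\pm=0$, $p_1^\pm=1$, $p_2^+=1$ and $p_2^-=2$.

*Example 2* The delamination set of [1, Section 4.2] is

$$\Gamma=\{(y,z)\mid z_n\in\hat{\mathrm N}_{[0,y_{n-1}]}(y_n),\ n=1,\dots,N\},\qquad y_0=1.$$

It has the form (19), so Theorem 3 gives a formula of size $O(N)$ at each of its points.

Consider $(\bar y,\bar z)=(0,0)$. In the notation of [1], every stratum with $i_1=3$ and $i_2,\dots,i_N\in\{1,3\}$ is maximal and contains this point in its closure. The stratification formula thus intersects at least $2^{N-1}$ cones.

In Theorem 3 we have $C_n=\mathbb R_+$ for $n\ge1$, so only $p_n=p_n^+$ matters. The first step of (20) gives $a_1\le p_1$ and $b_1\ge0$. For $n\ge2$, the cone $\operatorname{con}T_n$ is generated by $(1,0,0)$, $(1,1,0)$ and $(0,0,\pm1)$, which gives $p_{n-1}\le0$, $p_{n-1}+a_n\le p_n$ and $b_n=0$. Eliminating the multipliers, we obtain

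$$\hat{\mathrm N}_\Gamma(0,0)=\{(a,b)\mid b_1\ge0,\ b_2=\dots=b_N=0,\ a_1+\dots+a_n\le0\text{ for }n=1,\dots,N\}.$$

## 5 Conclusion

For a fixed polyhedral inclusion, exact multiplier formulas for the Fréchet normal cone can be chosen of size $O(N)$ if the graph is convex or the steps are coupled through one scalar. With two pieces in two dimensions and an initial ray, size $2^{\Theta(N)}$ can be necessary. The formula of Adam, Červinka and Pištěk is therefore optimal in the worst case, up to the constant in the exponent.

Our lower bounds concern a growing horizon with a fixed step. They do not address mesh refinement of a fixed differential inclusion, or nonconvex descriptions of the limiting normal cone. It also remains to exhibit a specific $\beta$, such as $3/2$, for which the conclusion of Theorem 1(i) holds.

## Appendix A: Auxiliary lemmas

The first lemma is a standard separation argument, compare [2].

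**Lemma A1** *Let $\mu$ be a probability measure on a finite set $\Omega$, let $z_\omega\in\{\pm1\}^m$, and let $R$ be the number of sets $I$ with $1\le|I|\le2d$. If $|\mathbb E_\mu z_\omega^I|\le\eta<1/(2R)$ whenever $1\le|I|\le4d$, then $z_\omega$ is $2d$-wise uniform under some probability measure on $\Omega$ with rational weights.*

*Proof* Suppose that the origin is not in the convex hull of the vectors $(z_\omega^I)_{1\le|I|\le2d}$. Then some polynomial $g(z)=\sum_{1\le|I|\le2d}g_Iz^I$ with $\sum g_I^2=1$ is positive at every $z_\omega$. Since $\sum|g_I|\le\sqrt R$,

$$1-\eta R\le\mathbb E_\mu g^2\le\max_\omega g(z_\omega)\cdot\mathbb E_\mu g\le\sqrt R\cdot\eta\sqrt R,$$

which contradicts $\eta R<1/2$. The required weights therefore form a nonempty polytope. This polytope is defined by integer data, so it contains a rational point. □

**Lemma A2** *There are $\theta\in(2^{0.999},2)$ and $\eta>0$ such that, for every $a\in(0,1]$, every $\beta\ge\theta^a$ and every $l_0$ in the set $D$ from (9),*

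$$\sum_{l\in D,\ l>l_0}|2-a(l-l_0)|\,\beta^{-(l-l_0)}\le2-\eta.$$

*Proof* If $l$ is the $j$-th element of $D$ after $l_0$, then

$$a(l-l_0)\ge a\lfloor j/a\rfloor\ge\max\{aj,\,j-a\}\ge\frac{aj+j(j-a)}{j+1}=\frac{j^2}{j+1}.$$

The sum is therefore at most

$$H(\theta)=\sum_{j\ge1}\ \sup_{x\ge j^2/(j+1)}|2-x|\,\theta^{-x}.$$

The series converges locally uniformly for $\theta>1$, so $H$ is continuous. It suffices to show that $H(2)<2$.

The function $|2-x|2^{-x}$ decreases on $[0,2]$ and on $[4,\infty)$. On $[2,\infty)$ it is at most $1/(4e\ln2)<0.133$. Using this bound for $j=3,4$, and $j^2/(j+1)\ge j-1$ for $j\ge5$, we obtain

$$H(2)\le\tfrac32\,2^{-1/2}+\tfrac23\,2^{-4/3}+2\cdot0.133+\sum_{i\ge4}(i-2)2^{-i}<1.061+0.265+0.266+0.375<2.\qquad\square$$
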